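# A CUBIC THRESHOLD FOR THE USEFULNESS OF UNLABELED DATA IN GRAPH-BASED LEARNING ON NORMALIZED GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the number $n$ of data is proportional to their dimension $p$, the accuracy of Laplacian semi-supervised learning with a fixed smooth kernel is known not to depend on the amount of unlabeled data. This article determines how large $n$ must be for this to change, once the kernel may be tuned to $p$ and $n$. We consider two balanced isotropic Gaussian classes, data scaled to a common norm, about $cp$ labels, polynomially many unlabeled points, and scores centered before the decision. We compute the best asymptotic accuracy over all fixed normalization parameters and all nonnegative kernels obeying a bound that excludes very sparse graphs. It is an explicit function of $\gamma=\lim n(\log p)^2/p^3$. It equals the supervised accuracy up to a critical value $\gamma_c>0$, exceeds it beyond $\gamma_c$, and equals the Bayes accuracy if and only if $\gamma=\infty$. Beyond $\gamma_c$, it is attained by a sparse neighborhood graph added to an almost flat background.

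***Index Terms***— semi-supervised learning, graphs, sample complexity, random kernel matrices, phase transition

## 1. INTRODUCTION

Graph-based methods are meant to exploit unlabeled data by propagating labels through them. Mai and Couillet [1, 2] computed the accuracy of these methods on Gaussian mixtures, for $n$ proportional to $p$ and a fixed smooth kernel. Their formula does not improve with the number of unlabeled points, although these points are informative [3]. In [4], they trace this failure to the concentration of distances combined with the positivity of the weights, and they cure it by allowing negative weights.

This leaves a quantitative question. *If the weights stay nonnegative but the kernel is chosen as well as possible, how many unlabeled points does it take before they help?* The case of infinitely many unlabeled points in fixed dimension is treated in [5, 6]. Spectral recovery on threshold graphs of high dimensional mixtures is studied in [7, 8]. To our knowledge, neither line of work gives this sample size or the accuracy that can be reached.

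We answer the question for two balanced isotropic classes, normalized data, centered scores, and the kernels of Assumption 2 below. There are two conclusions.

(i) Up to $n\simeq\gamma_c\,p^3/(\log p)^2$, no such kernel beats a supervised classifier. This carries the negative result of [1, 2, 4] from linear to almost cubic sample sizes, and to discontinuous, dimension-dependent kernels.

(ii) This threshold is sharp, including its constant. Far above it, a nonnegative kernel reaches the Bayes accuracy. Positivity therefore does not prevent consistency, but it raises the sample size needed from $n\gg p$ (see [3]) to $n\gg p^3/(\log p)^2$.

## 2. OPTIMIZATION FRAMEWORK

Let $x_1,\dots,x_n\in\mathbb R^p$ have classes $y_i\in\{\pm1\}$, of which the first $\ell$ are known. Subscripts $[l]$ and $[u]$ denote labeled and unlabeled blocks, and the indices $l$ and $u$ run over these blocks. Set $W_{ij}=f(\|x_i-x_j\|^2/p)$, $D_i=\sum_jW_{ij}$ and $D=\operatorname{diag}(D_i)$. As in [1, 9, 10], the scores $F\in\mathbb R^{n\times2}$ minimize

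$$\sum_{k=1}^2\sum_{i,j}W_{ij}\,(D_i^\alpha F_{ik}-D_j^\alpha F_{jk})^2,$$

the labeled rows of $F$ being the class indicators. Thus $h=D^\alpha(F_{\cdot1}-F_{\cdot2})$ solves

$$((D-W)h)_u=0,\qquad h_l=D_l^\alpha y_l. \tag{1}$$

With few labels, $h$ carries a bias common to all unlabeled points [1, 6]. Following the idea in [6] of subtracting a constant, we use the decision

$$\hat y_u=\operatorname{sign}(h_u-\bar h),\qquad \bar h=\frac1n\sum_ih_i. \tag{2}$$

The *accuracy* is $\mathbb P(\hat y_0=y_0)$, where the index $0$ denotes a given unlabeled point.

## 3. MODEL AND THEORETICAL RESULTS

### 3.1. Model and assumptions

Fix $\varepsilon\in(0,1/4)$ and $m>0$.

**Assumption 1** (Data and growth rate). *The data are $x_i=\sqrt p\,\tilde x_i/\|\tilde x_i\|$, for independent $\tilde x_i\sim\mathcal N(y_i\mu,I_p)$ with $\|\mu\|^2=m$. Each class has $\ell/2$ labeled points, and the other $y_u$ are independent uniform signs. As $p\to\infty$,*

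$$\frac\ell p\to c\in(0,\infty),\qquad p^{1+4\varepsilon}\le n\le p^{1/\varepsilon},\qquad \frac{n(\log p)^2}{p^3}\to\gamma\in[0,\infty].$$

We also write $c$ for $\ell/p$. Let $\nu$ be the uniform law on the sphere of radius $\sqrt p$. Let $g(x,x')=x^Tx'/\sqrt p$, and let $\pi$ be its law when $x'\sim\nu$. Then $W_{ij}=k(g(x_i,x_j))$ with $k(g)=f(2-2g/\sqrt p)$. Rescaling $f$ does not affect (2), so we impose $\int k\,d\pi=1$. Put $\varphi=k-1$ and $\sigma^2=\int\varphi^2d\pi$.

**Assumption 2** (Kernel function). *The kernel $k=k_p\ge0$ is deterministic and measurable, $\sigma>0$, and*

$$\sup\varphi^2\le B\sigma^2,\qquad B=p^{-\varepsilon}\min(\sqrt{np},\,p^2).$$

No smoothness or monotonicity is required. The class contains every fixed bounded $f\ge0$ with $f(2)>0$ and $f'(2)\ne0$. It also contains every neighborhood graph of edge density between $1/B$ and $1/2$. For $0<\gamma<\infty$, this allows mean degrees as low as $p^{1+\varepsilon}$.

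With $Q$ the standard Gaussian tail, define

$$\mathcal A(z)=1-Q\Big(\frac m{\sqrt{m+1/z}}\Big).$$

The supervised Bayes accuracy with $zp$ labels is $\mathcal A(z)$ [3], and $\mathcal A(\infty)$ is the accuracy when $\mu$ is known. For the unnormalized mixture, the formula of [1] with $\alpha=-1$ and $f'(\tau)<0$ gives $\mathcal A(c)$.

### 3.2. Principle and results

We first describe the mechanism informally. Direct edges from $x_0$ to the labeled points carry only supervised information. Paths of length two also see the covariance of the unlabeled data, and hence $\mu$. (The amplification of leading covariance directions by graph smoothing appears in [11].) With positive weights, however, a direct edge outweighs these paths. The useful edges must therefore be so rare that $x_0$ has only $\kappa=O(1)$ labeled neighbors on average, and their votes must tie. The paths of length two are then few and noisy, unless $n$ is almost cubic in $p$.

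To be precise, let $q_j$ be the orthonormal polynomials of $\pi$, with $q_1(g)=g$. Set $a_j=\int\varphi q_j\,d\pi$, $a=a_1$, and

$$\omega=\sigma^2\sqrt{\ell/n},\qquad b^2=a_1^2+a_2^2+a_3^2+\sigma^2/p,\qquad s=\omega+b^2 .$$

Let $\Phi=W-11^T$, $\xi_i=\mu^Tx_i$, $g_l=g(x_0,x_l)$, $d(x)=\mathbb E\varphi(g(x,x_u))$, and

$$T_0=\sum_ly_l\Phi_{0l},\qquad t=\frac1\ell\sum_ly_lx_0^Tx_l,\qquad V=\frac1{\ell\sigma^2}\sum_l\Phi_{0l}^2 .$$

Let $\mathcal O$ consist of $(x_0,y_0)$ and the labeled data. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P(|X|>p^\eta Y)\to0$ for every $\eta>0$.

**Proposition 1.** *Under Assumptions 1–2 and for fixed $\alpha$, with probability tending to one, $\hat y_0=\operatorname{sign}S_0$ for a variable $S_0$ with the following properties.*

*(a) $S_0=T_0+O_\prec(s)$.*

*(b) If $b^2B\prec p^{1-\varepsilon}\sigma^2$, then on an enlarged probability space there is $Z\sim\mathcal N(0,1)$, independent of $\mathcal O$, such that*

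$$S_0=\sum_ly_l\Phi_{0l}\big(1+\alpha d(x_l)\big)+a^2c\,(t+m\xi_0)+\omega\sqrt{1+\alpha^2V}\,Z+o_P(\omega+a^2)+O_\prec(p^{-\varepsilon}s). \tag{3}$$

The term $a^2cm\,\xi_0$ is the useful contribution of the unlabeled data, and $\omega$ is the level of the accompanying noise.

Let $I_0$ be the modified Bessel function, and set

$$\beta(\kappa)=e^{-\kappa}I_0(\kappa)=\frac1{2\pi}\int_0^{2\pi}e^{-\kappa(1-\cos\theta)}d\theta .$$

This is the probability that two independent Poisson variables of mean $\kappa/2$ are equal.

**Theorem 1.** *Under Assumption 1, let $\mathcal A^*(\infty)=\mathcal A(\infty)$ and, for $\gamma<\infty$,*

$$\mathcal A^*(\gamma)=\frac12+\max_{\kappa\ge0}\ \beta(\kappa)\Big[\mathcal A\Big(c+\frac{4m^2\gamma\kappa^2}{c}\Big)-\frac12\Big]. \tag{4}$$

*(i) For every fixed $\alpha\in\mathbb R$ and every sequence of kernels satisfying Assumption 2, the upper limit of the accuracy of (2) is at most $\mathcal A^*(\gamma)$.*

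*(ii) For $\alpha=0$ and some sequence of kernels satisfying Assumption 2, the accuracy tends to $\mathcal A^*(\gamma)$.*

**Corollary 1.** *There is $\gamma_c=\gamma_c(m,c)\in(0,\infty)$ such that $\mathcal A^*(\gamma)=\mathcal A(c)$ for $\gamma\le\gamma_c$, and $\mathcal A(c)<\mathcal A^*(\gamma)<\mathcal A(\infty)$ for $\gamma_c<\gamma<\infty$.*

For $m=c=1$, evaluating (4) gives $\gamma_c\approx16$. When the maximizer $\kappa$ is positive, an optimal kernel is

$$k(g)=\frac12+\frac{1_{\{g>g_*\}}}{2q}+\vartheta\,\frac{\log p}{2\sqrt p}\,[g],\qquad q=\frac\kappa\ell,\quad \vartheta=\frac{mc}r-1,\quad r=\frac{4m^2\gamma\kappa^2}c . \tag{5}$$

Here $\pi(g>g_*)=q$, and $[g]$ is $g$ clipped to $[-\log p,\log p]$. Three features deserve comment.

(i) On a fraction $\beta(\kappa)$ of the points, the unlabeled data are worth $rp$ additional labels. The other points are classified at chance level.

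(ii) The loss is linear in small $\kappa$, whereas the gain is quadratic. This is why $\gamma_c>0$.

(iii) For large $\gamma$ we have $\vartheta<0$, so the background weights *increase* with distance. This reverses the condition $f'(\tau)<0$ of [1]. The background serves to cancel the supervised statistic $t$ in (3).

## 4. PROOFS

Constants may depend on $m,c,\alpha,\varepsilon$. Since $k\ge0$, we have $\int|\varphi|d\pi\le2$, and so $\sigma^2\le2\sqrt B\sigma$. We will use

$$\sigma\le2\sqrt B,\qquad p^{1+\varepsilon}\le B\le\min(np^{-3\varepsilon},p^{2-\varepsilon}),\qquad B^2\le p^{-2\varepsilon}np .$$

Set $\lambda=\min(b,1)/\sqrt p$ and $\bar\delta=\sigma/\sqrt n+\lambda/\sqrt p$. Then

$$\sigma p^{-3/2}\lesssim\lambda\lesssim\sigma p^{-1/2},\qquad \sigma\lambda\le b^2,\qquad\bar\delta\lesssim p^{-\varepsilon},\qquad\sigma\sqrt\ell\,\bar\delta\lesssim s .$$

### 4.1. Preliminary estimates

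**Truncation.** With $\xi=\mu^Tx$, the class densities with respect to $\nu$ are $L_\pm(x)=e^{-m/2}\mathbb Ee^{\pm R\xi}$, where $pR^2\sim\chi^2_p$. Gaussian concentration of $R$ gives $L_\pm\le e^{|\xi|}$.

In Sections 4.1–4.2 we condition every point on $|\xi|\le(\log p)^{2/3}$. This changes the law of the sample by $o(1)$ in total variation, and it changes $d$ by less than $\sigma$ times any power of $1/p$. We keep the notation $L_\pm$, so that now $\sup L_\pm\prec1$. Hence the expectation of a nonnegative function of boundedly many points is at most $p^{o(1)}$ times its expectation under $\nu$. Write $L=(L_++L_-)/2$, which is even, and $L_o=(L_+-L_-)/2$.

**Spectral bounds.** Let $K$ and $K_*$ be the operators on $L^2(\nu)$ with kernels $\varphi(g)$ and $\varphi(g)^2/\sigma^2-1$. By the Funk–Hecke formula, $K$ acts on the harmonics of degree $j$ as $a_j/\sqrt{N_j}$. Their dimension $N_j$ increases with $j$, and $N_j\sim p^j/j!$ for fixed $j$. Write $K=K_1+K'$, where $K_1$ has kernel $ag$. With $\|\cdot\|_4$ the Schatten norm,

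$$\|K\|\prec\lambda,\quad\|K'\|\prec\frac\lambda{\sqrt p},\quad\|K\|_4\lesssim\frac b{p^{1/4}},\quad\|K'\|_4\lesssim\frac b{\sqrt p},\quad\|K_*\|_4\prec p^{-1/4}. \tag{6}$$

Indeed, the bounds in terms of $b$ follow from $\sum_ja_j^2=\sigma^2$. For the others, note that $k$ and $\varphi^2/\sigma^2$ are nonnegative, polynomially bounded and of integral one. Restricting to $|g|\le\log p$ shows that their coefficients of any fixed degree are $\prec1$. Degrees above a large constant $j_0$ contribute negligibly, by Parseval's identity and the growth of $N_j$.

The function $d=KL$ involves only the polynomials $q_j(\xi/\sqrt m)$ with even $j\ge2$. The part with $j\ge j_0$ has $L^2$ norm $\prec\sigma p^{-j_0/2}$. For $j_0$ large, a union bound gives, uniformly in $i$,

$$d(x_i)=P(\xi_i)+O_\prec(\sigma p^{-3}), \tag{7}$$

where $P$ is an even polynomial of bounded degree with coefficients $\prec\lambda/\sqrt p$.

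Write $D=n(I+\Delta)$ with $\Delta=\operatorname{diag}(\delta_i)$, and let $\varphi_i=\varphi(g(x_i,\cdot))$.

**Lemma 1.** *We have $\max_i|\delta_i|\prec\bar\delta$ and*

$$\|\Phi_{[uu]}\|\prec np^{-\varepsilon},\qquad\|\Phi_{[ul]}\|\prec\sigma\sqrt n,\qquad\|\Phi_{[ll]}\|\prec\sigma\sqrt B .$$

*Proof.* Given $x_i$, Bernstein's inequality yields $\delta_i=d(x_i)+O_\prec(\sigma/\sqrt n)$, uniformly in $i$. Now apply (7).

For the norms we use decoupling, as in [8, 12]. By [13, Theorem 5.48], a matrix $X$ with $N$ independent rows $X_i$ of common second moment $\Sigma$ satisfies

$$\mathbb E\|X\|^2\le2N\|\Sigma\|+C\log(2N)\,\mathbb E\max_i\|X_i\|^2 .$$

This bound is dimension free, so it also holds for rows in a Hilbert space.

Let $I,I'$ be disjoint index sets, which we may split into identically distributed groups. Apply the bound to the rows $\varphi_j\in L^2(\nu)$, $j\in I'$. Their Gram matrix has expected norm $\prec|I'|\lambda^2+\sigma^2$. Given $(x_j)_{j\in I'}$, the rows of $\Phi_{II'}$ are independent, with second moment at most $p^{o(1)}$ times this Gram matrix. By Bernstein's inequality, their largest squared norm has expectation $\prec\sigma^2(|I'|+B)$. A second application gives

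$$\mathbb E\|\Phi_{II'}\|^2\prec|I||I'|\lambda^2+\sigma^2(|I|+|I'|+B).$$

The off-diagonal part of a principal block is four times the average of $\Phi_{II'}$, padded with zeros, over all bipartitions of the block. The diagonal entries are at most $\sigma\sqrt B$. The three bounds follow. ∎

**The labeled data seen from $x_0$.** In this paragraph the data are not truncated. Let $G_l$ and $H_l$ be the coordinates of $\tilde x_l$ along $x_0$ and along the part of $\mu$ orthogonal to $x_0$. Let $\chi_l$ be the norm of the remaining coordinates. Given $x_0$, all these variables are independent, and

$$G_l\sim\mathcal N\Big(\frac{y_l\xi_0}{\sqrt p},1\Big),\qquad H_l\sim\mathcal N\Big(y_l\sqrt{m-\xi_0^2/p},\,1\Big),\qquad g_l=\frac{\sqrt p\,G_l}{\sqrt{G_l^2+H_l^2+\chi_l^2}} .$$

We have, uniformly in $l$,

$$\xi_l=\sqrt mH_l+O_\prec(p^{-1/2}),\qquad t=\tilde t+o_P(1),\qquad\text{where }\ \tilde t=\frac{\sqrt p}\ell\sum_ly_lG_l\sim\mathcal N(\xi_0,1/c). \tag{8}$$

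For the second relation, omit $G_l^2$ from the denominator of $g_l$, at a cost $O_\prec(1/p)$ per term. Then compute the mean and variance of $t-\tilde t$ given $(x_0,H,\chi)$.

In the *limit experiment*, we take $\xi_0\sim\mathcal N(y_0m,m)$ and give $H_l$ the mean $y_l\sqrt m$. This changes the law of $(y_0,\xi_0,G,H,\chi)$ by $o(1)$ in total variation. Indeed, the density of $\xi_0$ converges, and the second change costs $O(\ell\xi_0^4/p^2)$ in relative entropy.

In both experiments, uniformly for $|\xi_0|\le\log p$,

$$\text{the law of }g_l\text{ given }\xi_0\text{ has density }1+o(1)\text{ with respect to }\pi\text{ on }|g|\le\log p. \tag{9}$$

To see this, note that the density is the conditional expectation of the Gaussian likelihood ratio given $g_l$, under the model $\mu=0$. Under that conditioning, $\xi_0G_l/\sqrt p\to0$ and $H_l$ tends to $\mathcal N(0,1)$, with uniformly bounded exponential moments. The event $|g_l|>\log p$ has superpolynomially small probability and is ignored below. In particular, $V=O_P(1)$.

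### 4.2. Proof of Proposition 1

Lemma 1 shows that $D-W$ is positive definite on $1^\perp$, with probability tending to one. So the graph is connected and (1) has a unique solution. Rescale $h$ so that $h_l=y_l(1+\delta_l)^\alpha$, and put $v=h-\bar h1$ and $S=\Phi v$. Since $1^Tv=0$,

$$(D-W)h=n(I+\Delta)v-S. \tag{10}$$

This vector vanishes on $[u]$. Hence $n(1+\delta_u)v_u=S_u$ and $\hat y_0=\operatorname{sign}S_0$.

**Step 1: the labeled entries.** The maximum principle gives $\|v_{[l]}\|\lesssim\sqrt\ell$. By (10) and Lemma 1, $\|v_{[u]}\|\prec\sigma\sqrt{\ell/n}$, and then $\|S_{[l]}\|\prec\sigma\sqrt{B\ell}$. The entries of (10) sum to zero, so

$$\bar h\sum_l(1+\delta_l)=\sum_ly_l(1+\delta_l)^{1+\alpha}-\frac1n\sum_lS_l .$$

Let $\delta'_l=n^{-1}\sum_u\Phi_{lu}$. By Lemma 1, $\|\delta_{[l]}-\delta'\|\prec\sqrt\ell\,\sigma\sqrt B/n\le\sqrt\ell\,p^{-\varepsilon}\bar\delta$.

The sum $\sum_ly_l\delta'_l$ has mean zero by symmetry. Grouping covariances according to the shared indices, its variance is

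$$\prec n^{-2}\big(n\ell\sigma^2+n^2\ell\lambda^2/p+n\ell^2\lambda^2\big)\lesssim\ell\bar\delta^2 .$$

Since $\sum_ly_l=0$, we obtain $\bar h\prec p^{-\varepsilon}\bar\delta$. Therefore, with $y=(y_l)$ and $\circ$ the entrywise product,

$$\|v_{[l]}-y-\alpha\,y\circ\delta'\|\prec\sqrt\ell\,p^{-\varepsilon}\bar\delta. \tag{11}$$

**Step 2: two propagation steps suffice.** Let $\|\cdot\|_*$ be the root mean square over $[u]$. By exchangeability, a bound $\prec$ on this norm implies the same bound on entry $0$. Put

$$T=\Phi_{[ul]}y,\qquad T'=\Phi_{[ul]}v_{[l]},\qquad A=\Phi_{[uu]}/n,\qquad\tilde A=A(I+\Delta_{[u]})^{-1}.$$

Lemma 1 and (11) give $\|T\|_*\prec\sigma\sqrt\ell$, $\|T'-T\|_*\prec s$, and $\|\tilde AT'-AT\|_*\prec p^{-\varepsilon}s$.

We claim that $\|AT\|_*\prec s$. The diagonal term $\Phi_{00}T_0/n$ of $(AT)_0$ is $\prec\omega\sqrt{B/n}$. The other terms are independent given $\mathcal O$. Since $\mathbb ET_u^2\prec\ell\sigma^2+\ell^2\lambda^2\lesssim\ell\sigma^2$, the conditional variance of their sum has expectation $\prec\omega^2$.

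Their conditional mean is $1-O(\ell/n)$ times $\sum_ly_l\Gamma(x_0,x_l)$. Here $\Gamma$ is the kernel of $KLK$, with $L$ acting by multiplication. By (6),

$$\mathbb E\Big(\sum_ly_l\Gamma(x_0,x_l)\Big)^2\prec\ell\|\Gamma\|_{HS}^2+\ell^2\|\Gamma\|^2\prec b^4. \tag{12}$$

These are second moment bounds, so they also control $\|AT\|_*$, and the claim follows.

By (10), $S_{[u]}=T'+\tilde AT'+\tilde A(I-\tilde A)^{-1}\tilde AT'$, and $\|\tilde A\|\prec p^{-\varepsilon}$. This proves (a). Together with (11), it also gives

$$S_0=T_0+\frac1n\sum_{u\ne0}X(x_u)+O_\prec(p^{-\varepsilon}s),\qquad X=\sum_ly_l\zeta_l,\qquad\zeta_l=\varphi_l\,(\varphi_0+\alpha\Phi_{0l}). \tag{13}$$

The omitted term $X(x_0)/n$ is $\prec\omega\sqrt{B/n}$.

**Step 3: the conditional mean.** We have

$$\mathbb E[X(x_u)\mid\mathcal O]=\sum_ly_l\Gamma(x_0,x_l)+\alpha\sum_ly_l\Phi_{0l}\,d(x_l).$$

Both sums are $\prec s$, by (12), (7) and Lemma 1. So the factor $1-O(\ell/n)$ can be dropped.

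By (6), the operator $KLK-K_1LK_1=K_1LK'+K'LK$ has Hilbert–Schmidt norm $\prec b^2p^{-3/4}$ and operator norm $\prec b^2p^{-3/2}$. As in (12), it contributes $O_\prec(b^2p^{-1/4})$.

The kernel of $K_1LK_1$ is $(a^2/p)\,x^T\Sigma x'$, where $\Sigma=\mathbb Ex_ux_u^T$. Rotational symmetry, $\operatorname{tr}\Sigma=p$ and $\mathbb E\xi_u^2\to m+m^2$ give

$$\Sigma=(1+o(1))I_p+(1+o(1))\mu\mu^T .$$

Since $\ell^{-1}\sum_ly_l\xi_l\to m$ in probability, this part contributes $a^2c\,(t+m\xi_0+o_P(1))$.

**Step 4: the fluctuations.** The hypothesis of (b) gives $\lambda^2B\prec p^{-\varepsilon}\sigma^2$. We work in the Hilbert space $L^2(L\nu)$, in which the $\zeta_l$ are independent given $x_0$. The function

$$\bar X=\mathbb E[X\mid x_0]=\ell\big(\varphi_0\,KL_o+\alpha K(\varphi_0L_o)\big)$$

satisfies $\mathbb E\|\bar X\|^2\prec\ell^2\lambda^2\sigma^2\prec p^{-\varepsilon}\ell\sigma^4$. Its contribution to the fluctuations of (13) is therefore $o_P(\omega)$. Similarly, $\mathbb E\|\mathbb E[\zeta_l\mid x_0]\|^2\prec\lambda^2\sigma^2$.

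Let $\tilde X=X-\bar X$, and let $\Omega_l$ be the covariance operator of $\zeta_l$ given $x_0$. For a unit vector $w$,

$$\langle\zeta_l,w\rangle=K(\varphi_0wL)(x_l)+\alpha\varphi_0(x_l)\,K(wL)(x_l).$$

Hence $\|\Omega_l\|\prec\lambda^2B\sigma^2\prec p^{-\varepsilon}\sigma^4$, while $\operatorname{tr}\Omega_l\prec\sigma^4$. It follows that $\langle\tilde X,1\rangle^2=o_P(\ell\sigma^4)$. The off-diagonal part of $\|\tilde X\|^2$ is also $o_P(\ell\sigma^4)$, because its conditional second moment is $2\sum_{l\ne l'}\operatorname{tr}\Omega_l\Omega_{l'}\prec p^{-\varepsilon}\ell^2\sigma^8$.

For the diagonal part, we use

$$\begin{aligned}
\textstyle\int\varphi_l^2\varphi_0^2L\,d\nu&=\sigma^4\big[1+K_*L(x_l)+K_*L(x_0)+(K_*LK_*)(x_l,x_0)\big],\\
\textstyle\int\varphi_l^2\varphi_0L\,d\nu&=\sigma^2\big[d(x_0)+(K_*LK)(x_l,x_0)\big],\\
\textstyle\int\varphi_l^2L\,d\nu&=\sigma^2\big[1+K_*L(x_l)\big].
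\end{aligned}$$

By (6), each nonconstant term in brackets has $L^2$ norm $\prec p^{-1/4}$, multiplied by $\sigma$ on the second line. Thus

$$\mathbb E\big|\,\|\zeta_l\|^2-\sigma^4-\alpha^2\sigma^2\Phi_{0l}^2\big|\prec p^{-1/4}\sigma^4,$$

and consequently

$$\operatorname{Var}(\tilde X(x_u)\mid\mathcal O)=\ell\sigma^4\big(1+\alpha^2V+o_P(1)\big).$$

Given $(x_0,x_u)$, the variable $\tilde X(x_u)$ is a sum of $\ell$ independent centered terms. We have $\mathbb E\zeta_l(x_u)^4\prec B^2\sigma^8$. Moreover, $\mathbb E[\zeta_l(x_u)^2\mid x_0,x_u]$ is uniformly $\prec B\sigma^4$ and has mean $\prec\sigma^4$. So

$$\mathbb E\tilde X(x_u)^4\prec(\ell B^2+\ell^2B)\sigma^8 .$$

The conditional Lyapunov ratio is then $\prec B^2/(n\ell)+B/n\lesssim p^{-2\varepsilon}$. The central limit theorem holds conditionally on $\mathcal O$, and a conditional quantile coupling produces $Z$. With (13) and Step 3, this proves (3). ∎

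The main terms in Proposition 1 depend only on $(\mathcal O,Z)$. Their law may be changed by $o(1)$ in total variation, so we can undo the truncation and pass to the limit experiment when needed.

### 4.3. Proof of Theorem 1(i)

For $\gamma=\infty$, the bound is the Bayes accuracy with $\mu$ known. Let $\gamma<\infty$, so that $\sigma^2\log p/p\lesssim\omega$. We pass to subsequences freely.

**Two tools.** In the limit experiment, let $U=\sqrt r\,\xi_0+Z$ for some $r\ge0$. Then $c\tilde t+\sqrt rU$ is sufficient for $\xi_0$, and

$$\psi:=\mathbb E[y_0\mid G,H,\chi,U]=\tanh\frac{m(c\tilde t+\sqrt rU)}{1+m(c+r)},\qquad\mathbb E|\psi|=2\mathcal A(c+r)-1. \tag{14}$$

In particular, any function of $(G,H,\chi)$ has accuracy at most $\mathcal A(c)$.

Next, let $\varphi_{\rm med}$ be a median of $\varphi$ under $\pi$, and put

$$\tilde\varphi=\varphi-\varphi_{\rm med},\qquad N(\rho)=\ell\int\min(1,\tilde\varphi^2/\rho^2)\,d\pi,\qquad Y_l=\theta_l\,\tilde\varphi(g_l),$$

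where $\theta_l\in[1/2,2]$ is a function of $|H_l|$. The Kolmogorov–Rogozin inequality, in Esseen's form [14], states that for independent $Y_l$ with independent copies $Y_l'$,

$$\mathbb P\Big(\Big|\sum_ly_lY_l\Big|\le\rho\Big)\le C\Big(\sum_l\mathbb E\min\big(1,(Y_l-Y'_l)^2/\rho^2\big)\Big)^{-1/2}.$$

We apply it given $\xi_0$. By (9), each of the events $Y'_l\le0$ and $Y'_l\ge0$ has probability at least $1/3$. So $\mathbb P(|Y_l-Y_l'|>z)\ge\mathbb P(|Y_l|>z)/3$ for all $z>0$, and

$$N(\rho_p)\to\infty\quad\Longrightarrow\quad\Big|\sum_ly_lY_l\Big|\Big/\rho_p\to\infty\ \text{ in probability}. \tag{15}$$

**Step 1: reduction to sparse kernels.** By Proposition 1(a), there is a deterministic $s'\ge s$ with $s'\prec s$ and $S_0-T_0=O_P(s')$. Note that $T_0=\sum_ly_l\tilde\varphi(g_l)$. If $N(s')\to\infty$, then (15) shows that $\hat y_0=\operatorname{sign}T_0$ with probability tending to one. The accuracy is then at most $\mathcal A(c)+o(1)$.

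Suppose instead that $N(s')$ is bounded. Then $\{|\tilde\varphi|>s'\}$ has measure $O(1/\ell)$, and the rest of $\tilde\varphi$ has squared $L^2$ norm $O(s'^2/\ell)$. Also $\|\tilde\varphi\|_2\le2\sigma$. Cauchy–Schwarz gives $a_j^2\prec(\sigma^2+s^2)/p$ for $j\le3$.

Since $b^2/p\prec p^{-1}+B/p^2\lesssim p^{-\varepsilon}$, the term $b^4/p$ can be absorbed, leaving

$$b^2\prec\frac{\sigma^2+\omega^2}p\lesssim\sigma^2\Big(\frac1p+\frac Bn\Big).$$

This implies the hypothesis of Proposition 1(b). As $\omega/p\lesssim p^{-\varepsilon}$, it also gives $s\prec\omega$ and $s'^2/\ell=o(\omega)$. Furthermore,

$$|\varphi_{\rm med}|\le\int|\tilde\varphi|\,d\pi\lesssim\frac{\sigma+s'}{\sqrt\ell}\prec p^{-\varepsilon}\sigma .$$

In particular, $\|\tilde\varphi\|_2\sim\sigma$. The tail bound $\pi(|g|>z)\le2e^{-z^2/2}$ shows that

$$\ell\,\pi(E)\to\kappa<\infty\quad\Longrightarrow\quad\int_Eg^2d\pi\le(2\kappa+o(1))\frac{\log p}\ell. \tag{16}$$

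Applied to $\{|\tilde\varphi|>s'\}$, this gives $a^2=O(\omega)$.

We now simplify the first sum in (3). Replacing $\varphi$ by $\tilde\varphi$ costs $\alpha\varphi_{\rm med}\sum_ly_ld(x_l)$. This is centered and $\prec p^{-\varepsilon}\sigma\lambda$. By (7) and (8), replacing $d(x_l)$ by $P(\sqrt mH_l)$ costs

$$O_\prec\Big(\frac\lambda p\,\ell\int|\tilde\varphi|\,d\pi\Big)=O_\prec(p^{-\varepsilon}\sigma\lambda).$$

Both errors are $o_P(\omega)$, since $\sigma\lambda\le s$.

Take $\theta_l$ equal to $1+\alpha P(\sqrt mH_l)$ clipped to $[1/2,2]$; with probability tending to one, no clipping occurs. Split the Gaussian term in (3) into two independent parts. We obtain $S_0=S^*+o_P(\omega)$, where

$$S^*=\sum_ly_lY_l+a^2c\,\tilde t+\omega U+\omega|\alpha|\sqrt V\,Z',\qquad r=\Big(\frac{a^2cm}\omega\Big)^2=O(1).$$

Here $U=\sqrt r\,\xi_0+Z$, and $Z'$ is an independent standard Gaussian variable. Because $S^*$ contains the independent term $\omega Z$, the error $o_P(\omega)$ changes its sign with vanishing probability. Twice the accuracy minus one thus equals $\mathbb E[\psi\operatorname{sign}S^*]+o(1)$.

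If $N(\omega)\to\infty$, the first sum in $S^*$ dominates by (15), and the accuracy is again at most $\mathcal A(c)+o(1)$. From now on, $N(\omega)$ is bounded.

**Step 2: the value of the unlabeled data.** Along a subsequence, $\ell\pi(|\tilde\varphi|>z\omega)$ converges for every positive integer $z$. Let $\kappa$ be the limit of these limits as $z\to\infty$. Choose $M=M_p\to\infty$, with $M\le\log p$, so slowly that

$$\ell\pi(|\tilde\varphi|>M\omega)\to\kappa\qquad\text{and}\qquad\ell\pi(|\tilde\varphi|>M^3\omega)\to\kappa .$$

The part of $\tilde\varphi$ below $M\omega$ has squared norm $O(M^2\omega^2/\ell)=o(\omega)$. By Cauchy–Schwarz and (16),

$$a^2\le(2\kappa+o(1))\frac{\sigma^2\log p}\ell+o(\omega),\qquad\text{so}\qquad\limsup r\le\frac{4m^2\gamma\kappa^2}c. \tag{17}$$

**Step 3: the probability of a tie.** Call $l$ *large* if $|\tilde\varphi(g_l)|>M^3\omega$, and let $J$ be the sum of $y_lY_l$ over the large indices. With probability tending to one, every other index has $|\tilde\varphi(g_l)|\le M\omega$. The sum over indices of this last kind has conditional variance $O(M^2\omega^2)$.

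The laws of $(G_l,|H_l|,\chi_l)$ in the two classes differ only by a shift of $2\xi_0/\sqrt p$ in $G_l$. Their $\chi^2$ divergence is $O(\xi_0^2/p)$, so the conditional mean of the same sum is $O(|\xi_0|M\omega)$. Therefore $S^*-J=O_P(M\omega)$.

Redraw each large triple $(G_l,H_l,\chi_l)$ from its law conditioned on not being large. Only $O_P(1)$ triples are affected, so $\psi$ becomes $\psi^\circ=\psi+o_P(1)$. Given $\xi_0$, the variable $\psi^\circ$ is independent of $J$, and

$$\mathbb E[\psi\operatorname{sign}S^*]\le\mathbb E\big[\psi^\circ\operatorname{sign}(J)\,1_{|J|>M^2\omega}\big]+\mathbb E\big[|\psi^\circ|\,1_{|J|\le M^2\omega}\big]+o(1). \tag{18}$$

The two class laws just mentioned have density ratio $1+o(1)$ on $|G_l|\le2\log p$. By (9) and Poisson approximation, the law of $J$ given $\xi_0$ is within $o(1)$, in total variation, of a symmetric compound Poisson law. This law has intensity $\kappa+o(1)$ and jumps $w$ with $|w|\ge M^3\omega/2$. By symmetry, the first term of (18) is $o(1)$.

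For the second term we use a Fourier argument; the extremal role of $\beta$ for symmetric sums goes back to Kanter [15]. Let $\Theta\sim\mathcal N(0,M^{-5}\omega^{-2})$ be independent of everything else. Given $\xi_0$, Jensen's inequality yields

$$e^{-1/(2M)}\,\mathbb P(|J|\le M^2\omega)\le\mathbb E\cos(\Theta J)\le\mathbb E_w\mathbb E_\Theta\,e^{-\kappa(1-\cos\Theta w)}+o(1)=\beta(\kappa)+o(1).$$

The last equality holds because $\Theta w$ becomes uniform modulo $2\pi$, uniformly in $w$. By (14), the right side of (18) is at most $\beta(\kappa)(2\mathcal A(c+r)-1)+o(1)$. With (17), this proves (i). ∎

### 4.4. Proofs of Theorem 1(ii) and Corollary 1

The maximum in (4) is attained, since $\beta(\kappa)\to0$ as $\kappa\to\infty$. If it is attained at $\kappa=0$, take $k(g)=1+g/\sqrt p$. Then $s=O(1/p)$ and $T_0=ct$. By Proposition 1(a) and (8), the accuracy tends to $\mathcal A(c)$.

Otherwise $\gamma>0$. Fix $\kappa>0$, and take $\alpha=0$ and the kernel (5), with $r=\infty$ and $\vartheta=-1$ if $\gamma=\infty$. This kernel is positive for large $p$ and has integral one.

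The density of $\pi$ is $1+o(1)$ times the standard Gaussian density on $|g|\le\log p$. Hence $g_*\sim\sqrt{2\log p}$, and

$$\sigma^2\sim\frac1{4q},\qquad\sup\varphi^2=O(p\sigma^2),\qquad a^2\sim\frac{\log p}2,\qquad b^2\prec1,\qquad\frac{a^2cm}\omega\to\sqrt r .$$

So Assumption 2 and the hypothesis of Proposition 1(b) hold. Let $n_\pm$ count the labeled points of class $\pm1$ with $g_l>g_*$. Equation (3) becomes

$$S_0=\frac{n_+-n_-}{2q}+\frac{c\log p}2\Big[(1+\vartheta)\tilde t+m\xi_0+\frac m{\sqrt r}Z+o_P(1)\Big].$$

By (9) and the redrawing argument above, $n_+$ and $n_-$ tend to independent Poisson variables of mean $\kappa/2$, independent of $(y_0,\xi_0,\tilde t,Z)$.

If $n_+\ne n_-$, the first term has order at least $p$ and determines the decision, which is correct with limiting probability $1/2$. If $n_+=n_-$, the bracket decides. Up to $o_P(1)$, it equals $(m/r)(c\tilde t+\sqrt rU)$ for $r<\infty$, and $m\xi_0$ for $r=\infty$. By (14), the accuracy tends to

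$$\tfrac12+\beta(\kappa)\big(\mathcal A(c+r)-\tfrac12\big).$$

For $\gamma<\infty$, choose the maximizing $\kappa$. For $\gamma=\infty$, let $\kappa\to0$ sufficiently slowly with $p$. ∎

For the corollary, compare the value of the objective in (4) at $\kappa$ with its value at $0$. The loss is $(1-\beta(\kappa))(\mathcal A(c)-\frac12)\gtrsim\min(\kappa,1)$. Since $\beta(\kappa)\lesssim(1+\kappa)^{-1/2}$, the gain is, for $\gamma\le1$, at most

$$C\beta(\kappa)\min(\gamma\kappa^2,1)\lesssim\gamma^{1/4}\min(\kappa,1).$$

So $\mathcal A^*(\gamma)=\mathcal A(c)$ for small $\gamma$. Taking $\kappa=\gamma^{-1/4}$ shows that $\mathcal A^*(\gamma)\to\mathcal A(\infty)$ as $\gamma\to\infty$. The function $\mathcal A^*$ is nondecreasing and lower semicontinuous, which gives $\gamma_c$. Finally, $\mathcal A^*(\gamma)<\mathcal A(\infty)$ for finite $\gamma$, because the maximum is attained. ∎

## 5. CONCLUDING REMARKS

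Under Assumptions 1–2, centered Laplacian regularization can profit from unlabeled data exactly when $\lim n(\log p)^2/p^3>\gamma_c$, and (4) gives its best accuracy. The optimal graph relies on points whose labeled neighbors are absent or tied, since the direct votes otherwise mask the information carried by the unlabeled data.

The upper bound does not cover graphs sparser than Assumption 2 allows, for which paths of length three or more can dominate. Nor does it cover data-dependent weights, such as those of $k$-nearest neighbor graphs. We make no claim about unnormalized data or uncentered decisions. Whether the same threshold holds for every nonnegative kernel remains open.
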